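# THE WORST-CASE SAMPLING ERROR OF REGRESSION ON SPARSE GRIDS AND HYPERBOLIC CROSSES FOR LARGE SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression with bounded responses over an $H^1_{\rm mix}$ ball of radius $b\ge3$ in a discretized space of level $L$ and dimension $N$. For $n$ samples, Bohn and Griebel bounded the sampling error by $b^2N/n$, up to a logarithm. We determine how far this can be improved without assumptions on the distribution of the inputs. For piecewise linear sparse grids in $m\ge2$ variables, the sampling error is at most of order $(N+b^22^{\gamma L})/n$, where $\gamma=(2m-3)/(2m-1)$. If $L\ge10$ and $n$ exceeds a polynomial in $b$ and $N$, no estimator with values in the sparse grid space has a smaller worst-case order. For Fourier polynomials on hyperbolic crosses, the worst-case order is $b^2N/n$ for all sufficiently large $n$. At a fixed, sufficiently high confidence, the bounds match up to constants depending only on $m$.

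**Key words.** regression, sampling error, sparse grids, hyperbolic crosses, minimax lower bounds, maximum principle

**AMS subject classifications.** 62G08, 62C20, 41A63

## 1. Introduction

The error of a regression method on a finite-dimensional space $V_h$ is commonly split into a discretization error and a sampling error. For convex, uniformly bounded search sets, the sampling error is at most of order $N/n$, where $N=\dim V_h$, see [9]. This uniform bound is called $M$-boundedness. Practical algorithms constrain a Hilbert norm instead.

Bohn and Griebel [2] therefore analyzed least squares over the ball $V_{h,b}$ of radius $b$ in the $H^1_{\rm mix}$ norm, for sparse grids and for hyperbolic crosses. In both cases $N\asymp2^LL^{m-1}$. Using covering numbers as in [5], they obtained the sampling error bound

$$
\mathcal O\Big(\frac{b^2N}{n}\max\Big(1,\log\frac nN\Big)\Big), \tag{1}
$$

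see [2, (44)–(46)]. Its derivation uses no property of the input distribution. Since their radius is $b\asymp2^L$, the factor $b^2$ is expensive. They left tight upper bounds and lower bounds for future work.

Better estimates are known when the input distribution is uniform, satisfies a stability condition, or can be chosen, see [1], [4] and the survey [10]. The factor $b^2$ also disappears for estimators that leave $V_h$, such as truncated least squares [8] and the estimator of Forster and Warmuth [7].

The closest earlier work concerns linear predictors in a Euclidean ball. Shamir [12] proved a lower bound of order $(N+b^2)/n$ for large $n$ and conjectured that it is tight. Vaškevičius and Zhivotovskiy [16] showed that constrained least squares can incur the error $N^{3/2}/n$ when $b^2\asymp N$. They also gave an upper bound in terms of residuals weighted by leverage scores. In these lower bounds the feature vectors are chosen freely, so they do not apply to a prescribed function space.

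Our main result is that, for piecewise linear sparse grids in $m\ge2$ variables, the worst-case sampling error has the order

$$
\frac{N+b^2\,2^{\gamma L}}{n},\qquad \gamma=1-\frac{2}{2m-1}. \tag{2}
$$

The upper bound holds for the estimator of [2], every distribution with responses in $[-1,1]$, every $b\ge3$ and every $n$. The lower bound holds for every estimator with values in $V_h$, provided that $L\ge10$ and $n\ge C_mb^{2m+3}N^3$. Thus the term $b^2N$ in (1) can be reduced by the factor $2^{2L/(2m-1)}L^{m-1}$ and no further. The exponent $\gamma$ equals $1/3$ for $m=2$ and $3/5$ for $m=3$, and it tends to one as $m$ grows.

For hyperbolic crosses we show that $b^2N/n$ is the exact order once $n$ exceeds a threshold, which we do not quantify. The two spaces have the same bound in [2], but their true worst-case errors differ by a power of $N$ when $b\asymp2^L$.

The upper bound in (2) comes from a weak maximum principle. Apart from a set of small measure, the best approximation to bounded data can be large only where it oscillates on every box of volume about $2^{-L}$. The lower bound uses the opposite phenomenon. On smaller boxes, all sparse grid functions solve $\partial_1^2\cdots\partial_m^2g=0$, so small data near a hyperplane can force large values elsewhere.

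Our lower bounds concern the sampling error. They are not lower bounds for the overall convergence rate under smoothness assumptions, a point we return to at the end of subsection 4.1.

In section 2 we fix the setting. Section 3 contains upper and lower bounds for general spaces. In section 4 we treat sparse grids and hyperbolic crosses. Section 5 lists some remaining questions.

## 2. Function regression

Let $T$ be the cube or the torus of dimension $m$. Let $\rho$ be any Borel probability measure on $T\times[-1,1]$, with marginal $\rho_T$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the $L_2(\rho_T)$ norm and set

$$
\mathscr E(f)=\int(f(\mathbf t)-x)^2\,d\rho(\mathbf t,x).
$$

Let $V_h\subset C(T)$ be a real space of dimension $N$ which contains the constants. It carries an inner product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$, and $c\ge1$ is such that $\|g\|_\infty\le c\|g\|$ on $V_h$. Throughout, $b\ge3$ and $V_{h,b}=\{g\in V_h:\|g\|\le b\}$.

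Let $f_*$ minimize $\mathscr E$ over $V_{h,b}$. Given independent samples $(\mathbf t_i,x_i)_{i=1}^n$ from $\rho$, let $f_n$ be any minimizer of $\sum_i(f(\mathbf t_i)-x_i)^2$ over $V_{h,b}$. The sampling error of $g\in V_h$ and the discretization error are

$$
S(g)=\mathscr E(g)-\mathscr E(f_*),\qquad D=\mathscr E(f_*)-\mathscr E(f_\rho)=\|f_*-f_\rho\|_\rho^2 .
$$

We call a number $\eta>0$ *unavoidable* for the sample size $n$ if, for every estimator $g_n$ with values in $V_h$, there is a $\rho$ with

$$
\mathbb P[S(g_n)\ge\eta]\ge1/7 .
$$

The estimator $g_n$ need not respect the norm constraint.

Put $\xi=x-f_*(\mathbf t)$. By the Lagrange multiplier rule, there is a $\lambda_0\ge0$, which vanishes unless $\|f_*\|=b$, such that

$$
\int\xi g\,d\rho=\lambda_0\langle f_*,g\rangle\qquad\text{for all }g\in V_h. \tag{3}
$$

For $\lambda>0$ we define a norm and its *leverage function* by

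$$
\|g\|_\lambda^2=\|g\|_\rho^2+\lambda\|g\|^2,\qquad \ell_\lambda(\mathbf t)=\sup_{0\ne g\in V_h}\frac{g(\mathbf t)^2}{\|g\|_\lambda^2}.
$$

The function $\ell_\lambda$ is the sum of the squares of any $\|\cdot\|_\lambda$-orthonormal basis. Hence

$$
\int\ell_\lambda\,d\rho_T\le N,\qquad \ell_\lambda\le c^2/\lambda. \tag{4}
$$

For a confidence level $1-\delta\in(0,1)$ we put $\tau=\log(3/\delta)$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $c$ in section 3, and only on $m$ in section 4. For a multi-index, $|\cdot|$ is the sum of its entries.

## 3. The sampling error

### 3.1. Upper bounds

The first estimate is a high-probability variant of the upper bound in [16]. We include its proof for completeness.

**PROPOSITION 1.** *Let $\mu\ge\mu_0:=16c^2(\tau+\log N)/n$ and $\lambda=\lambda_0+\mu$. With probability at least $1-\delta$,*

$$
S(f_n)\lesssim\frac\tau n\int\xi^2\ell_\lambda\,d\rho+\mu b^2 .
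$$

*Proof.* Let $\|g\|_n^2=\frac1n\sum_ig(\mathbf t_i)^2$. We first show that, with probability at least $1-e^{-\tau}$,

$$
\|g\|_\rho^2\le2\|g\|_n^2+\mu\|g\|^2\qquad\text{for all }g\in V_h. \tag{5}
$$

This is trivial if $\mu\ge c^2$. Otherwise we use the matrix Chernoff inequality [14]. For $n$ independent positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $R$, it states that their average is at least $I/2$, except with probability at most $Ne^{-n/(8R)}$. We apply it to the forms $g(\mathbf t_i)^2+\mu\|g\|^2$ in a $\|\cdot\|_\mu$-orthonormal basis, with $R=2c^2/\mu$. This gives (5).

Next, let $Z$ be the norm of the functional

$$
g\mapsto\frac1n\sum_i\xi_ig(\mathbf t_i)-\int\xi g\,d\rho
$$

with respect to $\|\cdot\|_\lambda$. We use Bernstein's inequality in Hilbert spaces, see [11] and [13, Lemma 2]. If $|\zeta|\le H$, then with probability at least $1-2e^{-\tau}$ the average of $n$ independent copies of $\zeta$ lies within $2H\tau/n+(2\tau\,\mathbb E|\zeta|^2/n)^{1/2}$ of its mean. Here $|\zeta|^2=\xi^2\ell_\lambda\lesssim b^2/\mu$ and $\tau/n\le\mu$. Therefore

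$$
Z^2\lesssim\frac\tau n\int\xi^2\ell_\lambda\,d\rho+\mu b^2. \tag{6}
$$

Assume (5) and (6). Let $g=f_n-f_*$ and $G=-2\int\xi g\,d\rho$, so that $S(f_n)=\|g\|_\rho^2+G$. If $\lambda_0>0$, then $\|f_*+g\|\le\|f_*\|$. Thus (3) gives $G\ge\lambda_0\|g\|^2$ in all cases, and

$$
\|g\|_\lambda^2\le E:=S(f_n)+4\mu b^2 .
$$

Since $f_n$ minimizes the empirical error, $\|g\|_n^2+G\le2Z\|g\|_\lambda$. Together with (5), this yields $E\le4Z\sqrt E+8\mu b^2$. Hence $E\le16Z^2+16\mu b^2$. ∎

**COROLLARY 2.** *Each of the following bounds holds with probability at least $1-\delta$:*

$$
S(f_n)\lesssim\frac{b^2N\tau}{n}, \tag{7}
$$

$$
S(f_n)\lesssim b\sqrt{\frac{D\tau}{n}}+\frac{(N+b^2\log(2N))\,\tau}{n}. \tag{8}
$$

*Proof.* For (7), take $\mu=\mu_0$ and use $|\xi|\lesssim b$ and (4). For (8), note that the conditional mean of $\xi^2$ given $\mathbf t$ is at most $1+(f_\rho-f_*)^2$. By (4), $\int\xi^2\ell_\lambda\,d\rho\le N+c^2D/\mu$. Now take $\mu=\mu_0+b^{-1}\sqrt{D\tau/n}$. ∎

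The bound (7) only removes the logarithm from (1). It also follows from standard localization [9].

### 3.2. Lower bounds

We use Assouad's method [15, Chapter 2] in the following form. Let $\rho_\sigma$, $\sigma\in\{\pm1\}^K$, be finitely supported probability measures. Suppose that

$$
\sum_z\Big(\sqrt{\rho_\sigma(z)}-\sqrt{\rho_{\sigma'}(z)}\Big)^2\le\frac1{4n} \tag{9}
$$

whenever $\sigma$ and $\sigma'$ differ in one entry. The $n$-fold products of such a pair then have total variation distance at most $1/2$. For uniformly distributed $\sigma$, any guess based on $n$ samples therefore has at least $K/4$ wrong entries on average. Consequently, for some $\sigma$, it has at least $K/8$ wrong entries with probability at least $1/7$.

The next lemma turns a quadrature identity into a lower bound. We write $\|\beta\|_1$ for the total variation of a signed measure.

**LEMMA 3.** *Let $M\ge1$, and let $f_0,u_1,\dots,u_K\in V_h$ have a common zero $\mathbf t_0$, with $\|f_0\|\le b/2$. Let $\nu$ be a probability measure and $\beta$ a signed measure on $T$, both finitely supported, such that*

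*(a) $M\le f_0\le2M$ on the support of $\nu$, and $|f_0|\le1/8$ on the support of $\beta$;*

*(b) $\int g\,d\nu=\int g\,d\beta$ for all $g\in V_h$;*

*(c) the $u_i$ are orthonormal in $L_2(\nu)$, and $\int u_i^2\,d|\beta|\le M^{-3}$ for all $i$.*

*Put $\Lambda=\max_\sigma\|\sum_i\sigma_iu_i\|$. If $n\ge15c^2M^3\|\beta\|_1\Lambda^2$, then $M^2K/(1728n)$ is unavoidable.*

*Proof.* Taking $g=1$ in (b) shows that $\|\beta\|_1\ge1$. Set

$$
q=\frac1{16\|\beta\|_1},\qquad \theta^2=\frac{M^3}{72qn},\qquad f_\sigma=f_0+\theta\sum_i\sigma_iu_i .
$$

The condition on $n$ gives $\theta\Lambda\le1/(8c)$. Hence $f_\sigma\in V_{h,b}$ and $\|f_\sigma-f_0\|_\infty\le1/8$. In particular, $M/2\le f_\sigma\le3M$ on the support of $\nu$.

Let $\rho_\sigma$ be the sum of three parts.

1. The input has the measure $(q/f_\sigma)\,\nu$, and $x=0$.
2. The input has the measure $4q|\beta|$, and $x\in\{\pm1\}$ has the conditional mean $f_\sigma(\mathbf t)+\frac14\operatorname{sign}\beta(\{\mathbf t\})$. This mean lies in $[-\frac12,\frac12]$.
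3. The remaining mass, which is at least $5/8$, is placed at $(\mathbf t_0,0)$.

For $g\in V_h$ we obtain from (b)

$$
\int(x-f_\sigma)g\,d\rho_\sigma=-q\int g\,d\nu+q\int g\,d\beta=0 .
$$

Thus $f_\sigma$ minimizes $\mathscr E$ over all of $V_h$, and $S(g)=\|g-f_\sigma\|_{\rho_\sigma}^2$. Guess $\sigma_i$ by the sign of $\int(g-f_0)u_i\,d\nu$. If $W$ of these guesses are wrong, Bessel's inequality gives

$$
S(g)\ge\frac q{3M}\int(g-f_\sigma)^2\,d\nu\ge\frac{q\theta^2W}{3M}=\frac{M^2W}{216n}.
$$

It remains to check (9). Changing $\sigma_i$ changes $f_\sigma$ by $\pm2\theta u_i$. By the mean value theorem, the first part contributes

$$
q\int\big(f_\sigma^{-1/2}-f_{\sigma'}^{-1/2}\big)^2d\nu\le8q\theta^2M^{-3}.
$$

For the other two parts we use $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(4\min(p,p'))$. In the second part, both conditional probabilities are at least $1/4$ and change by $\theta|u_i|$. By (c), this part contributes at most $8q\theta^2M^{-3}$. The mass of the third part changes by at most $8q\theta M^{-2}$. As $q\le1/16$, it contributes at most $2q\theta^2M^{-3}$. The total is at most $18q\theta^2M^{-3}=1/(4n)$. ∎

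## 4. Examples

We now turn to the two spaces of [2, section 5]. In both, $\|\cdot\|$ is the $H^1_{\rm mix}$ norm, and $c$ can be chosen to depend only on $m$.

### 4.1. Piecewise linear functions on sparse grids

Let $T=[0,1]^m$ and $\|f\|^2=\sum_{\alpha\in\{0,1\}^m}\|\partial^\alpha f\|_{L_2(T)}^2$. Let $X_l$ be the space of continuous piecewise linear functions on the uniform mesh of width $2^{-l}$ in $[0,1]$. The sparse grid space of level $L\ge1$ in [2, (39)] is

$$
V_h=\sum_{\mathbf l\in\mathcal L}X_{l_1}\otimes\dots\otimes X_{l_m},\qquad \mathcal L=\Big\{\mathbf l\in\mathbb N_0^m:\sum_j(l_j-1)_+\le L-1\Big\},
$$

with $h=2^{-L}$. The set $\mathcal L$ contains all $\mathbf l$ with $|\mathbf l|\le L$. Its elements satisfy $|\mathbf l|<L+m$ and $l_j\le L$. We put

$$
\kappa=\frac L{2m-1},\qquad\text{so that}\qquad\gamma L=L-2\kappa=(2m-3)\kappa .
$$

**THEOREM 4.** *Let $m\ge2$ and $b\ge3$. There are constants $C_m,c_m>0$ with the following properties.*

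*(i) For all $L,n\ge1$ and all $\rho$, with probability at least $1-\delta$,*

$$
S(f_n)\le C_m\,\frac{N+b^22^{\gamma L}}{n}\,\log\frac3\delta .
$$

*(ii) If $L\ge10$ and $n\ge C_mb^{2m+3}N^3$, then $c_m(N+b^22^{\gamma L})/n$ is unavoidable.*

Let $\phi_{\mathbf l,\mathbf i}$, $0\le i_j\le2^{l_j}$, be the tensor product hat functions of level $\mathbf l$ and height one. For fixed $\mathbf l$ they form a partition of unity. The hierarchical basis of $V_h$ consists of those with $\mathbf l\in\mathcal L$ and with $i_j$ odd whenever $l_j>0$, see [3]. We mark sums over hierarchical indices by a prime. Then

$$
\Big\|\sum_{\mathbf i}y_{\mathbf i}\phi_{\mathbf l,\mathbf i}\Big\|^2\lesssim2^{|\mathbf l|}\sum_{\mathbf i}y_{\mathbf i}^2,\qquad
\Big\|{\sum_{\mathbf l,\mathbf i}}'y_{\mathbf l,\mathbf i}\phi_{\mathbf l,\mathbf i}\Big\|^2\asymp{\sum_{\mathbf l,\mathbf i}}'2^{|\mathbf l|}y_{\mathbf l,\mathbf i}^2. \tag{10}
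$$

In one variable the first estimate is immediate. The second follows from $\|f\|^2\asymp f(0)^2+f(1)^2+\|f'\|_{L_2}^2$ and the orthogonality of the Haar functions. Both pass to tensor products. We write $Q_{\mathbf l,\mathbf i}$ for the support of $\phi_{\mathbf l,\mathbf i}$.

**Upper bound.** By Proposition 1, we have to estimate $\int f_*^2\ell_\lambda\,d\rho_T$. We begin with the leverage function.

**LEMMA 5.** *For $\lambda>0$, every bounded Borel function $w\ge0$ and every Borel set $A\subset T$,*

$$
\int w\,\ell_\lambda\,d\rho_T\lesssim{\sum_{\mathbf l,\mathbf i}}'\sup_{Q_{\mathbf l,\mathbf i}}w,\qquad
\int_A\ell_\lambda\,d\rho_T\lesssim L^{m-1}\sqrt{\frac{\rho_T(A)}\lambda}.
$$

*Proof.* Let $\Phi$ be the vector of the scaled hierarchical functions $2^{-|\mathbf l|/2}\phi_{\mathbf l,\mathbf i}$, and let $\Sigma=\int_A\Phi\Phi^\top d\rho_T$. By (10), $\ell_\lambda\lesssim\Phi^\top(\Sigma+\lambda I)^{-1}\Phi$. Hence $\int_A\ell_\lambda\,d\rho_T\lesssim\operatorname{tr}F(\Sigma)$, where $F(y)=y/(y+\lambda)$.

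Since $F$ is concave, each diagonal entry of $F(\Sigma)$ is at most $F$ of the corresponding entry of $\Sigma$. Therefore

$$
\int_A\ell_\lambda\,d\rho_T\lesssim{\sum_{\mathbf l,\mathbf i}}'\min\Big(1,\frac{\rho_T(A\cap Q_{\mathbf l,\mathbf i})}{2^{|\mathbf l|}\lambda}\Big).
$$

The right-hand side is at most the number of supports that meet $A$. Taking $A=\{w>y\}$ and integrating over $y>0$ gives the first claim.

The terms of a fixed level $\mathbf l$ add up to at most a constant times $\min(2^{|\mathbf l|},2^{-|\mathbf l|}\rho_T(A)/\lambda)$. There are $\lesssim L^{m-1}$ levels for each value of $|\mathbf l|$. Summing the two geometric series gives the second claim. ∎

For $\mathbf a\in\mathbb N_0^m$ we define the local oscillations

$$
o_{\mathbf a}(\mathbf t)=\max\big\{|f_*(\mathbf t')-f_*(\mathbf t)|:\mathbf t'\in T,\ |t_j'-t_j|\le2^{1-a_j}\text{ for all }j\big\},\qquad
o=\min_{|\mathbf a|\le L}o_{\mathbf a}.
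$$

At each point, the minimum is attained at some $\mathbf a$ with $|\mathbf a|=L$. The following weak maximum principle replaces $M$-boundedness.

**LEMMA 6.** *For $|\mathbf a|\le L$ and $M\ge4$, the set $A=\{|f_*|\ge M,\ o_{\mathbf a}\le M/2\}$ satisfies*

$$
\rho_T(A)\lesssim\lambda_0\,2^{|\mathbf a|}\,b/M .
$$

*Proof.* Consider all hat functions of level $\mathbf a$ whose support meets $A$. On each such support, $f_*$ has constant sign and $|f_*|\ge M/2$. Let $g\in V_h$ be the sum of these hat functions, each multiplied by that sign.

Since $|x|\le1\le M/4$, we have $(f_*-x)g\ge\frac M4\mathbf 1_A$ everywhere. By (10), $\|g\|\lesssim2^{|\mathbf a|}$. Now (3) gives $\frac M4\rho_T(A)\le\lambda_0b\|g\|$, which proves the claim. ∎

To control the oscillations, let $\omega_j(y)=\sup_{\mathbf t:\,t_j=y}|\partial_jf_*(\mathbf t)|^2$ for $y$ outside the knots. The embedding of $H^1_{\rm mix}$ into the continuous functions, applied in the other $m-1$ variables, shows that $\int_0^1\omega_j\lesssim b^2$. Changing one coordinate at a time and using the Cauchy–Schwarz inequality, we get

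$$
o_{\mathbf a}(\mathbf t)^2\lesssim\sum_j2^{-a_j}\int_{|y-t_j|\le2^{1-a_j}}\omega_j(y)\,dy\lesssim b^2\max_j2^{-a_j}. \tag{11}
$$

The exponent $\gamma$ arises in the next lemma.

**LEMMA 7.** *For $m\ge2$,*

$$
{\sum_{\mathbf l,\mathbf i}}'\sup_{Q_{\mathbf l,\mathbf i}}o^2\lesssim b^22^{\gamma L}.
$$

*Proof.* Fix $\mathbf l\in\mathcal L$ and $|\mathbf a|\le L$. Enlarge the univariate supports of level $l_j$ by $2^{1-a_j}$ on both sides. Every point lies in $\lesssim1+2^{l_j-a_j}$ of the enlarged intervals. Each interval belongs to $\lesssim2^{|\mathbf l|-l_j}$ indices $\mathbf i$. The first inequality in (11) thus gives

$$
{\sum_{\mathbf i}}'\sup_{Q_{\mathbf l,\mathbf i}}o^2\lesssim b^22^{|\mathbf l|}\sum_j\big(2^{-a_j-l_j}+2^{-2a_j}\big). \tag{12}
$$

We choose $\mathbf a$ depending on $\mathbf l$. Put

$$
e_j=\min(l_j,\kappa),\qquad d=\sum_je_j-\kappa,\qquad a_j=\Big\lfloor2\kappa+\frac dm-e_j\Big\rfloor .
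$$

Before rounding, the $a_j$ are nonnegative and add up to $(2m-1)\kappa=L$. Moreover,

$$
a_j+l_j\ge2\kappa+\frac dm-1,\qquad 2a_j\ge2\kappa+\frac{2d}m-2 .
$$

Hence (12) is at most a constant times $b^2B_{\mathbf l}$, where

$$
B_{\mathbf l}=2^{|\mathbf l|-2\kappa-\min(d,2d)/m}.
$$

First consider the levels with $l_1\ge\kappa$. For these, $d=\sum_{j\ge2}e_j\ge0$. Summing over $l_1$ first, we obtain

$$
\sum_{\mathbf l\in\mathcal L:\ l_1\ge\kappa}B_{\mathbf l}\lesssim2^{L-2\kappa}\Big(\sum_{l=0}^L2^{-\min(l,\kappa)/m}\Big)^{m-1}\lesssim2^{\gamma L}.
$$

The same holds with any other coordinate in place of the first.

There remain at most $(\kappa+1)^m$ levels with all $l_j<\kappa$. For these, $d=|\mathbf l|-\kappa$. If $d\ge0$, then $B_{\mathbf l}\le2^{(m-2)\kappa}$. If $d<0$, then $B_{\mathbf l}\le2^{|\mathbf l|-2\kappa-d}=2^{-\kappa}$. Since $m-2<2m-3$, these levels also contribute $\lesssim2^{\gamma L}$. ∎

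*Proof of Theorem 4(i).* Take $\mu=\mu_0$ in Proposition 1. We have $\xi^2\le2+2f_*^2$ and $\log N\lesssim2^{\gamma L}$. By (4), it therefore suffices to prove

$$
\int f_*^2\,\ell_\lambda\,d\rho_T\lesssim N+b^22^{\gamma L}. \tag{13}
$$

The integral over $\{|f_*|\le4+4o\}$ satisfies this bound by Lemmas 5 and 7. The rest of $T$ is covered by the sets

$$
T_M=\{M\le|f_*|<2M,\ o\le M/2\},\qquad M=4,8,16,\dots,\quad M\le cb .
$$

Put $y=b/M$. We claim that

$$
\rho_T(T_M)\lesssim L^{m-1}\lambda_0\,y\,\min(2^L,y^{2m}). \tag{14}
$$

The bound with $2^L$ follows by applying Lemma 6 to all $\mathbf a$ with $|\mathbf a|=L$. By (11), there is an integer $p\ge0$ with $2^p\lesssim y^2$ and $o_{(p,\dots,p)}\le M/2$ everywhere. If $mp\le L$, Lemma 6 with this multi-index gives the bound with $y^{2m}$. If $mp>L$, then $2^L\lesssim y^{2m}$. This proves (14).

Since $\lambda\ge\lambda_0$, Lemma 5 and (14) give

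$$
\int_{T_M}f_*^2\,\ell_\lambda\,d\rho_T\lesssim b^2L^{3(m-1)/2}\,y^{-3/2}\min(2^{L/2},y^m).
$$

As $m\ge2$, these terms decay geometrically on both sides of $y=2^{L/(2m)}$. Their sum is at most a constant times

$$
b^2L^{3(m-1)/2}\,2^{(2m-3)L/(4m)}.
$$

Because $(2m-3)/(4m)<\gamma$, this proves (13). ∎

**Lower bound.** Let $L\ge10$ and $k=\lceil\kappa\rceil$. Then $k\le(L+2)/3$, so $2k+2\le L$. We consider the cells

$$
I\times[0,4^{-k}]^{m-1},\qquad I\text{ a dyadic interval of length }2^{-k},
$$

which line one edge of the cube. Their level is $\mathbf a=(k,2k,\dots,2k)$, and $|\mathbf a|\ge L$. By the definition of $\mathcal L$, every $\mathbf l\in\mathcal L$ has an index $j$ with $l_j\le a_j$. Hence, on each cell, every $g\in V_h$ has the form

$$
g=g_1+\dots+g_m,\qquad g_j\text{ affine in }t_j. \tag{15}
$$

Let $\psi$ be the $1$-periodic function which vanishes on $[0,\frac12]$, rises linearly to $\psi(\frac34)=2$, and falls linearly to $\psi(1)=0$. Define

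$$
f(\mathbf t)=1-\psi(2^kt_1)-\sum_{j=2}^m\psi(4^kt_j)\,\mathbf 1_{[0,4^{-k}]}(t_j).
$$

This is a sum of univariate splines of level at most $2k+2$, so $f\in V_h$ and its mixed derivatives vanish. The derivative in $t_1$ is $\mathcal O(2^k)$. Each of the other first derivatives is $\mathcal O(4^k)$ and is supported on a set of measure at most $4^{-k}$. Hence $\|f\|\asymp2^k$.

We now express the value of any $g\in V_h$ at certain points where $f=1$ through its values at points where $f$ is nearly zero. The identity is a discrete version of the classical solution of a Cauchy problem by a truncated fundamental solution.

**LEMMA 8.** *Let $\mathbf p=(p_1,0,\dots,0)$, where $p_1$ lies in the left half of a dyadic interval $I$ of length $2^{-k}$. For every integer $R\ge2m$ there is a finitely supported signed measure $\beta_{\mathbf p}$ with $\|\beta_{\mathbf p}\|_1\lesssim R^{2m}$ and*

$$
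g(\mathbf p)=\int g\,d\beta_{\mathbf p}\qquad\text{for all }g\in V_h .
$$

*At every point of its support, $|f|\le2m/R$, and the first coordinate equals $p_1$ or lies in the right half of $I$.*

*Proof.* Rescale the cell over $I$ to the unit cube. In direction $j$, let $y_{j,0}\in[0,\frac12]$ be the rescaled coordinate of $\mathbf p$, and let $y_{j,z}=\frac12+\frac z{8R}$ for $z\ge1$. Then $\psi(y_{j,z})=z/R$ for $0\le z\le2R$. At the node with index $\mathbf z\in\{0,\dots,2R\}^m$ we therefore have

$$
f=1-|\mathbf z|/R. \tag{16}
$$

Using first divided differences, define the univariate functionals

$$
\Delta_{j,z}v=(y_{j,z+1}-y_{j,0})\big(v[y_{j,z+1},y_{j,z+2}]-v[y_{j,z},y_{j,z+1}]\big),\qquad z\ge0 .
$$

They annihilate affine functions. If $v$ vanishes at all but finitely many nodes, summation by parts gives $\sum_{z\ge0}\Delta_{j,z}v=v(y_{j,0})$.

Regard $\Delta_{\mathbf z}=\bigotimes_j\Delta_{j,z_j}$ as a signed measure on the nodes with indices in $\mathbf z+\{0,1,2\}^m$. Then $\sum_{\mathbf z}\Delta_{\mathbf z}=\delta_{\mathbf p}$, where the sum is finite at each node. Define

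$$
\beta_{\mathbf p}=\delta_{\mathbf p}-\sum_{|\mathbf z|<R}\Delta_{\mathbf z}=\sum_{|\mathbf z|\ge R}\Delta_{\mathbf z}.
$$

The two expressions show that $\beta_{\mathbf p}$ is supported on nodes whose indices $\mathbf w$ satisfy $R\le|\mathbf w|<R+2m$. By (16), $|f|\le2m/R$ there. The claim on the first coordinate follows from the choice of the nodes.

For $|\mathbf z|<R$, the support of $\Delta_{\mathbf z}$ lies in the cell, so $\Delta_{\mathbf z}$ annihilates $V_h$ by (15). This proves the identity. There are at most $R^m$ such $\mathbf z$, and each satisfies $\|\Delta_{\mathbf z}\|_1\le(32R)^m$. ∎

*Proof of Theorem 4(ii).* It suffices to show that a constant multiple of each of $N/n$ and $b^22^{\gamma L}/n$ is unavoidable.

The first term is standard. Let the input be uniform on the $N$ sparse grid points. At the $i$th point, let $x\in\{\pm1\}$ have mean $\theta\sigma_i$, where $\theta^2=N/(8n)\le1/4$. The sum in (9) is at most $2\theta^2/N=1/(4n)$.

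The interpolant of these means has hierarchical coefficients of modulus at most $2^m\theta$. By (10), its squared norm is $\lesssim\theta^22^LN\lesssim N^3/n$. It thus lies in $V_{h,b}$ if $C_m$ is large, and it minimizes $\mathscr E$. Each grid point at which an estimator has the wrong sign contributes at least $\theta^2/N$ to its sampling error. Hence $N/(64n)$ is unavoidable.

For the second term, put $M=b/(2\|f\|)\asymp b2^{-\kappa}$. If $M<1$, then $b^22^{\gamma L}\lesssim2^L\le N$, and we are done. So let $M\ge1$. We apply Lemma 3 with $f_0=Mf$.

Divide the left halves of all the intervals $I$ into blocks $[y_i,y_i+4h]$. There are $K=2^{L-3}$ blocks. Let $\nu$ be uniform on the $2K$ points

$$
(y_i+h,0,\dots,0),\qquad(y_i+2h,0,\dots,0).
$$

At these points $f_0=M$. Let $u_i$ be the function of $t_1$ in $X_L$ which equals $\sqrt K$ at $y_i+h$, equals $-\sqrt K$ at $y_i+2h$, and vanishes at all other knots. The $u_i$ are orthonormal in $L_2(\nu)$, and $\Lambda^2\lesssim8^L$ by (10).

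Let $\mathbf p_i=(y_i+\frac32h,0,\dots,0)$. Every $g\in V_h$ is affine between the two points of the $i$th pair, so

$$
\int g\,d\nu=\frac1K\sum_ig(\mathbf p_i).
$$

Apply Lemma 8 with $R=\lceil16mM\rceil$ and put $\beta=\frac1K\sum_i\beta_{\mathbf p_i}$. Then conditions (a) and (b) of Lemma 3 hold, and $\|\beta\|_1\lesssim M^{2m}$.

Every $u_i$ vanishes at the first coordinates of all points $\mathbf p_{i'}$ and on the right halves of all intervals $I$. It therefore vanishes on the support of $\beta$, which gives (c). The point $\mathbf t_0=(\frac582^{-k},0,\dots,0)$ is a common zero of $f_0$ and all $u_i$.

Finally,

$$
M^3\|\beta\|_1\Lambda^2\lesssim b^{2m+3}N^3,\qquad M^2K\asymp b^22^{L-2\kappa}=b^22^{\gamma L}.
$$

Lemma 3 completes the proof. ∎

**Balancing the overall error.** By Theorem 4, a sampling error bound of order $N/n$ holds for all distributions and sample sizes, with $L\ge10$, precisely when

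$$
b\lesssim2^{L/(2m-1)}L^{(m-1)/2}.
$$

In this range, dropping $M$-boundedness costs nothing.

For the radius $b\asymp2^L$ of [2], the best bound proportional to $1/n$ has order $2^{(2+\gamma)L}/n$. Suppose that $D\lesssim2^{-2sL}$ up to logarithmic factors. Adding the two errors and choosing $L$ gives the rate $n^{-2s/(2s+2+\gamma)}$ up to logarithms, in place of the rate $n^{-2s/(2s+3)}$ in [2]. No distribution-free sampling bound proportional to $1/n$ gives a better exponent in this calculation.

The overall error itself can be smaller. By (8), with probability at least $1-\delta$,

$$
\mathscr E(f_n)-\mathscr E(f_\rho)\lesssim D+\frac{(N+b^2L)\,\tau}{n}.
$$

Under the same assumptions on $b$ and $D$, this yields the rate $n^{-s/(s+1)}$ up to logarithms. The term $b^22^{\gamma L}/n$ is thus the price of comparing with the best element of $V_{h,b}$ with leading constant one.

### 4.2. Fourier polynomials on hyperbolic crosses

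Let $T$ be the torus $[-\pi,\pi]^m$. As in [2, (51)], let $V_h$ consist of the real trigonometric polynomials with frequencies in

$$
\Gamma_L=\Big\{\mathbf k\in\mathbb Z^m:\prod_j\max(1,|k_j|)\le2^L\Big\}.
$$

The norm is $\|g\|^2=\sum_{\mathbf k}|\hat g(\mathbf k)|^2\prod_j(1+k_j^2)$. This space has no nonzero functions of small support, so the argument of Lemma 6 is not available.

**THEOREM 9.** *Let $m,L\ge1$ and $b\ge3$. There are constants $C_m,c_m>0$, depending only on $m$, with the following properties.*

*(i) For all $n$ and $\rho$, we have $S(f_n)\le C_mb^2N\log(3/\delta)/n$ with probability at least $1-\delta$.*

*(ii) There is an $n_0=n_0(m,L,b)$ such that $c_mb^2N/n$ is unavoidable for all $n\ge n_0$.*

*Proof.* Part (i) is (7). For (ii) we apply Lemma 3 with measures that are invariant under sign changes of the coordinates. It then suffices to check (b) for functions that are even in each variable. In the variables $y_j=\sin^2(t_j/2)$, these form the space

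$$
\mathcal P=\operatorname{span}\{\mathbf y^{\mathbf k}:\mathbf k\in\Gamma^+\},\qquad\Gamma^+=\Gamma_L\cap\mathbb N_0^m .
$$

Here we used that $\Gamma^+$ is downward closed. We construct the measures in the variables $\mathbf y$ and spread each atom equally over its preimages in $T$.

Let $M=b/3$ and $f_0=2My_1$. Then $\|f_0\|=\sqrt2M\le b/2$. Let $\nu$ be uniform on a finite subset of $[\frac12,1]^m$ on which no nonzero element of $\mathcal P$ vanishes identically. On this set, $M\le f_0\le2M$.

For small $\varepsilon>0$, consider the Newton polynomials

$$
w_{\mathbf k}(\mathbf y)=\prod_{j=1}^m\prod_{i=0}^{k_j-1}(y_j-i\varepsilon),\qquad\mathbf k\in\Gamma^+ .
$$

They form a basis of $\mathcal P$. The dual basis consists of the tensor product divided differences $d_{\mathbf k}$ at the nodes $\varepsilon\mathbf i$, $\mathbf 0\le\mathbf i\le\mathbf k$, see [6]. Regarding these as signed measures, put

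$$
\beta=\sum_{\mathbf p\in\Gamma^+}\Big(\int w_{\mathbf p}\,d\nu\Big)d_{\mathbf p}.
$$

Then (b) holds. Condition (a) holds for small $\varepsilon$, because $|f_0|\le2^{L+1}M\varepsilon$ on the support of $\beta$.

Now let $\varepsilon\to0$ with $m$, $L$ and $b$ fixed. We have $\|d_{\mathbf p}\|_1=\mathcal O(\varepsilon^{-|\mathbf p|})$. The value $w_{\mathbf k}(\varepsilon\mathbf i)$ is $\mathcal O(\varepsilon^{|\mathbf k|})$, and it is zero unless $\mathbf i\ge\mathbf k$. Therefore

$$
\int w_{\mathbf k}^2\,d|\beta|=\sum_{\mathbf p\in\Gamma^+,\ \mathbf p\ge\mathbf k}\mathcal O\big(\varepsilon^{2|\mathbf k|-|\mathbf p|}\big). \tag{17}
$$

Let $\mathcal K=\{\mathbf k\in\Gamma^+:\prod_jk_j>2^{L-1}\}$. If $\mathbf k\in\mathcal K$ and $\mathbf k\le\mathbf p\in\Gamma^+$, then $\prod_j(p_j/k_j)<2$. Hence $p_j<2k_j$ for all $j$, and (17) tends to zero.

Let $u_1,\dots,u_K$ be the Gram–Schmidt orthonormalization in $L_2(\nu)$ of the $w_{\mathbf k}$, $\mathbf k\in\mathcal K$. These polynomials converge to linearly independent monomials, so the Gram–Schmidt coefficients stay bounded. Thus (c) holds for small $\varepsilon$. The origin is a common zero of $f_0$ and all $u_i$.

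It remains to count $\mathcal K$. For each choice of $1\le k_2,\dots,k_m\le2^{L/m}$, there are at least $2^L/(4k_2\cdots k_m)$ admissible values of $k_1$. Summation gives $K\gtrsim2^LL^{m-1}\asymp N$. We fix a sufficiently small $\varepsilon$ and apply Lemma 3. ∎

## 5. Concluding remarks

We determined the worst-case sampling error for large samples in both settings of [2]. For sparse grids with $m\ge2$ and $L\ge10$, locality improves the bound (1) to (2). For hyperbolic crosses, the constant $b^2N$ in front of $1/n$ cannot be reduced. In both cases, and for these sample sizes, constrained least squares is optimal up to constants among all estimators with values in the discretized space.

Some condition on $n$ is necessary in the lower bounds. Since $D\le1$, the estimate (8) bounds the sampling error by a multiple of $b/\sqrt n+(N+b^2L)/n$ at fixed confidence. This can be much smaller than (2) when $n\ll b^24^{\gamma L}$. We have not optimized the threshold in Theorem 4(ii), and we have not determined the worst-case error below it. Likewise, Theorem 9 leaves open the behavior of hyperbolic crosses when $n$ is only polynomial in $b$ and $N$.
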